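# A critical memory length for small-noise stochastic functional differential equations with unknown delay measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the coefficient $\beta$ that multiplies the delay term of a stochastic functional differential equation when the delay measure, a probability on $[0,\delta]$, is unknown. The equation runs for one unit of time with noise level $\varepsilon$, the sampling step is $1/n$, and the delay acts on $\ell$ coordinates. Both the equation and the diffusion that generates its initial segment have Lipschitz coefficients and uniformly elliptic noise.

If $\delta>\ell$, no estimator brings the worst-case error below a fixed power of $\varepsilon$, even from the continuous path. If $\delta<\ell$ and the delay term can be recovered smoothly from the state and the diffusion matrix, a minimum contrast estimator has error $O_P(\varepsilon^{-\kappa}n^{-1/2})$ as $\varepsilon\to0$, for every $\kappa>\lfloor\delta\rfloor+1$. In an example where a known delay measure gives the rate $n^{-1/2}$ when $\sqrt n\varepsilon\to\infty$, the minimax rate is $\min\{1,(\sqrt n\varepsilon)^{-1}\}$ for $\delta<\ell$, and no consistent estimator exists for $\delta>\ell$. The case $\delta=\ell$ is left open.

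## 1 Introduction

On a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\}_{t\ge-\delta},P)$ with a multidimensional Wiener process $W$, let $X$ solve the $d$-dimensional stochastic functional differential equation (SFDE)

$$
\begin{cases}
dX_t=b\big(X_t,\beta H_\mu(X_{t-\cdot}),\alpha\big)\,dt+\varepsilon\sigma\big(X_t,\beta H_\mu(X_{t-\cdot})\big)\,dW_t,& t\in[0,1];\\
dX_t=b_0(X_t)\,dt+\varepsilon\sigma_0(X_t)\,dW_t,& t\in[-\delta,0];\\
X_{-\delta}=x_*.
\end{cases}\tag{1.1}
$$

Here $\varepsilon\in(0,1]$, $x_*\in\mathbb R^d$, $\alpha$ lies in a compact set, and $\beta\in[\beta_-,\beta_+]$ with $0<\beta_-<\beta_+$. The delay term is

$$
H_\mu(X_{t-\cdot})=\int_{[0,\delta]}\bar X_{t-u}\,\mu(du),
$$

where $\bar X$ consists of the first $\ell\le d$ coordinates of $X$ and $\mu$ is a probability measure. The data are the values $X_{k/n}$ for $-\lfloor n\delta\rfloor\le k\le n$. We ask how well $\beta$ can be estimated when $\mu$ is unknown.

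Nemoto and Shimizu [13] treat a wider class of SFDEs with $\mu$ known. Under smoothness, ellipticity and identifiability conditions, their estimator of $\beta$ is asymptotically normal at rate $n^{-1/2}$ when $\varepsilon\to0$ and $\sqrt n\varepsilon\to\infty$. Their contrast function is built from the weights of $\mu$. Two features of their setting suggest that these weights could be learned from the data: the delay enters the diffusion coefficient, and the initial segment may itself be noisy, as it is in their simulations.

For diffusions without delay, the balance condition between $n$ and $\varepsilon$ in Sørensen and Uchida [19] was weakened by Gloter and Sørensen [4] and removed by Guy, Larédo and Vergu [5]. Ren and Wu [18] estimate drift parameters of small-noise equations with a known form of path dependence. Kutoyants [10] considers estimation of point delays, and Reiß [17] estimates a delay weight in an affine drift from a long record. Boussard, Debouchage and Saulus [2] prove identifiability results for drifts with known lags. None of these works treats an unknown delay measure in the diffusion coefficient on a fixed time interval.

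We show that the answer changes at $\delta=\ell$. Assume Lipschitz coefficients and uniformly elliptic noise.

* For $\delta<\ell$, knowledge of $\mu$ can be dispensed with at the cost of at most a power of $\varepsilon$. This requires the state and the diffusion matrix to determine the delay term smoothly (Theorem 1).
* For $\delta>\ell$, there is an error floor that no increase of $n$ removes (Theorem 2).
* In an explicit model that satisfies the assumptions of [13], and for $\delta\ne\ell$, uniformly consistent estimation is possible exactly when $\delta<\ell$ and $\sqrt n\varepsilon\to\infty$. The price of not knowing $\mu$ is then exactly a factor of order $1/\varepsilon$ (Theorem 3).

A heuristic count locates the threshold. At resolution $1/N$, a measure on $[0,\delta]$ has $\delta N$ degrees of freedom, while the delay term on $[0,1]$ supplies $\ell N$ equations. The same count governs the joint linear complexity of random sequences over a finite field; see Niederreiter and Wang [14].

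Our main task is to turn the count into a stability estimate. We prove that convolution with the path is injective for $\delta<\ell$ and reaches every smooth function for $\delta>\ell$, in both cases with a loss of finitely many derivatives. This rests on a bound for the inverse of a block Hankel matrix built from the path. Random Toeplitz matrices with independent entries are studied by Pan and Qian [16] and Onatski and Kargin [15]. Our entries are dependent and in general not Gaussian, and shifting the path can make its law singular.

Section 2 fixes notation and assumptions. Section 3 defines the estimator and states the general theorems, Section 4 gives examples, and Section 5 contains the proofs.

## 2 Notation and assumptions

### 2.1 Notation

**(N1)** Put $m=\beta\mu$. It ranges over the set $\mathcal M$ of positive measures on $[0,\delta]$ with mass in $[\beta_-,\beta_+]$, and $\beta$ is its mass. Probabilities under the parameter $(\alpha,m)$ are written $P_{\alpha,m}$.

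**(N2)** Functions on $[-\delta,1]$ are extended by zero, and $*$ denotes convolution. On $[0,1]$ we put $Y=m*\bar X$, so that $Y_t=\beta H_\mu(X_{t-\cdot})$.

**(N3)** The solution of (1.1) for $\varepsilon=0$ is $x$. We put $y=m*\bar x$ and $Z=(X-x)/\varepsilon$.

**(N4)** The Fourier transform is $\nu^\wedge(\omega)=\langle\nu,e^{-\mathrm i\omega\cdot}\rangle$. For an interval $T$, $H_0^r(T)$ is the closure of $C_c^\infty(T)$ in the $L^2$-Sobolev space of order $r$, and $\|\cdot\|_{-r,T}$ is the dual norm.

**(N5)** Positive constants $c,C$ may change from line to line. They never depend on $n,\varepsilon,\alpha$ or $m\in\mathcal M$.

### 2.2 Assumptions

**(A1)** The functions $b,\sigma,b_0,\sigma_0$ are Lipschitz in the state and delay variables, uniformly in $\alpha$, and $\sup_\alpha|b(0,0,\alpha)|<\infty$.

**(A2)** The matrices $\sigma\sigma^\top$ and $\sigma_0\sigma_0^\top$ are bounded below by a positive multiple of the identity.

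**(A3)** There is an open set $O\subset\mathbb R^d\times\mathbb R^\ell$ that contains a neighbourhood of fixed radius of every orbit $\{(x_t,y_t):0\le t\le1\}$. There is also a bounded $C^2$ map $\Gamma:\mathbb R^d\times\mathbb R^{d\times d}\to\mathbb R^\ell$, with bounded first and second derivatives, such that
$$\Gamma\big(x,[\sigma\sigma^\top](x,y)\big)=y\qquad\text{for }(x,y)\in O.$$

Sharper statements hold at parameter values whose noise-free path is of exponential type. Fix a real polynomial $Q$ with $Q(0)=1$.

**(E)** $Q(\partial)\bar x=0$ on $(-\delta,1)$, where $\partial=d/dt$.

**Remark 1.** Under (A1), the path $x$ is Lipschitz. The usual moment estimates for SFDEs [12] give $\big\|\|Z\|_\infty\big\|_{L^p}\le C_p$ and $\|Z_t-Z_s\|_{L^p}\le C_p|t-s|^{1/2}$. Hence

$$
\|X_t-X_s\|_{L^p}+\|Y_t-Y_s\|_{L^p}\le C_p\big(|t-s|+\varepsilon|t-s|^{1/2}\big),\tag{2.1}
$$

with each process taken on its domain. Under (A3), the event $\Omega_O=\{(X_t,Y_t)\in O\text{ for all }t\in[0,1]\}$ has probability at least $1-C\varepsilon^2$.

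## 3 Main theorems

Let $n\ge4$, $p=\lfloor\sqrt n\rfloor$, $h=2p/n$ and $\Delta_kX=X_{k/n}-X_{(k-1)/n}$. For $0\le j<\lfloor1/h\rfloor$ and $jh\le t<(j+1)h$, put

$$
\widehat\Sigma_j=\frac1{\varepsilon^2h}\sum_{k=jp+1}^{(j+1)p}(\Delta_{2k}X-\Delta_{2k-1}X)^{\otimes2},\qquad
\widehat Y_t=\Gamma(X_{jh},\widehat\Sigma_j).
$$

Set $\widehat Y=0$ on the rest of $[0,1]$. Let $\check X_t$ be the value of $\bar X$ at an observation time nearest to $t$. Our contrast function is the convex quadratic

$$
U_{n,\varepsilon}(m)=\int_0^1\Big|\int_0^t\big(\widehat Y_s-(m*\check X)_s\big)\,ds\Big|^2dt .
$$

It is weakly continuous on the weakly compact set $\mathcal M$, so it has a measurable minimizer.

**Definition 1.** Let $\widehat m_{n,\varepsilon}$ minimize $U_{n,\varepsilon}$ over $\mathcal M$. The estimator of $\beta$ is $\widehat\beta_{n,\varepsilon}=\widehat m_{n,\varepsilon}([0,\delta])$.

This estimator uses neither $b$ nor $Q$. Below the critical length it has the following accuracy.

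**Theorem 1.** *Assume (A1)–(A3) and $\delta<\ell$. Let $\kappa>\lfloor\delta\rfloor+1$ and $\eta>0$. There is $R<\infty$ such that*
$$
P_{\alpha,m}\big(\{|\widehat\beta_{n,\varepsilon}-\beta|>R\,\varepsilon^{-\kappa}n^{-1/2}\}\cap\Omega_O\big)\le\eta
$$
*for all $n\ge4$, $\varepsilon\in(0,1]$ and $(\alpha,m)$. On the set of parameter values that satisfy (E), the same holds with $\kappa=1$.*

Above the critical length, even the continuous path leaves $\beta$ uncertain.

**Theorem 2.** *Assume (A1), (A2) and $\delta>\ell$. Fix $\alpha$ and a measure $m_0$ on $[0,\delta]$ with mass in $(\beta_-,\beta_+)$ and a density bounded away from zero. Let $\kappa>\ell$, $\eta\in(0,1)$ and $k\in\mathbb N$. There are $c>0$ and a prior $\Pi$ on*
$$\{m\in\mathcal M:\ m-m_0\text{ has a density of }C^k\text{ norm at most }\eta\}$$
*such that, for every $\varepsilon\in(0,1]$ and every estimator $\tilde\beta$ based on $(X_t)_{-\delta\le t\le1}$,*
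$$
\int P_{\alpha,m}\big(|\tilde\beta-\beta|\le c\,\varepsilon^{\kappa}\big)\,\Pi(dm)\le\eta .
$$
*If $(\alpha,m_0)$ satisfies (E), the same holds with $\kappa=0$.*

**Remark 2.** The prior does not depend on $n$ or $\varepsilon$, so dominated convergence gives pointwise consequences. For $\delta>\ell$, no estimator has error $O_P(n^{-1/2})$ at every $m$ along a sequence with $\sqrt n\varepsilon^\kappa\to\infty$. If $(\alpha,m_0)$ satisfies (E), no estimator is consistent at every $m$, along any sequence.

**Remark 3.** The case $\delta=\ell$ is not settled here. Without (E), the powers of $\varepsilon$ are not claimed to be optimal.

## 4 Examples

Take $d=2\ell$ and write $X=(\bar X,X')$. For $i=1,\dots,\ell$, let

$$
\begin{cases}
d\bar X^i_t=\bar X^i_t\,dt+\varepsilon\,dW^i_t,& t\in[-\delta,1];\\
dX'^{\,i}_t=(\alpha+Y_t^i)\,dt+\varepsilon\sqrt{1+(Y^i_t)^2}\,dW^{\ell+i}_t,& t\in[0,1],
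\end{cases}\tag{4.1}
$$

with $\bar X^i_{-\delta}=1$, $X'_{-\delta}=0$ and $dX'^{\,i}_t=\varepsilon\,dW_t^{\ell+i}$ before time $0$.

Here $y_t^i=\beta c_\mu e^t$ with $c_\mu=\int e^{\delta-u}\mu(du)\in[1,e^\delta]$. Assumptions (A1) and (A2) are immediate. Assumption (A3) holds with $\Gamma^i(x,\Sigma)$ a smooth cutoff of $(\Sigma^{\ell+i,\ell+i}-1)^{1/2}$. Condition (E) holds at every parameter value, with $Q(z)=1-z$.

When $\mu$ is known, the function $\alpha+\beta c_\mu e^t$ identifies $(\alpha,\beta)$ and the function $1+\beta^2c_\mu^2e^{2t}$ identifies $\beta$. The assumptions of [13] hold, and their Theorem 2 gives the rate $n^{-1/2}$ at interior parameter values when $\sqrt n\varepsilon\to\infty$. When $\mu$ is unknown, we have the following.

**Theorem 3.** *In model (4.1), for every $\delta>0$ there is $c>0$ such that, for all $n$, $\varepsilon$ and $\alpha$,*
$$
\inf_{\tilde\beta}\sup_{m\in\mathcal M}P_{\alpha,m}\Big(|\tilde\beta-\beta|\ge c\min\{1,(\sqrt n\varepsilon)^{-1}\}\Big)\ge\frac13,\tag{4.2}
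$$
*where $\tilde\beta$ ranges over estimators based on the discrete data. As $\varepsilon\to0$ and $n\to\infty$, the minimax rate in probability is $\min\{1,(\sqrt n\varepsilon)^{-1}\}$ if $\delta<\ell$, and $1$ if $\delta>\ell$. For $\delta\ne\ell$, a uniformly consistent estimator therefore exists if and only if $\delta<\ell$ and $\sqrt n\varepsilon\to\infty$.*

**Remark 4.** In (4.1), any two distinct measures $m,m'\in\mathcal M$ give mutually singular laws of the continuous path. Indeed, the quadratic variation reveals $|Y_1^1|$, and the variables $((m\pm m')*\bar X^1)_1$ are nondegenerate Gaussians, so they are almost surely nonzero. Thus for $\delta>\ell$ every pair of candidates can be told apart without error, and yet $\beta$ cannot be estimated consistently. No two-point argument could prove Theorem 2.

Inconsistency also occurs in one dimension with feedback. Consider
$$dX_t=\alpha Y_t\,dt+\varepsilon\sqrt{1+Y_t^2}\,dW_t,$$
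with initial segment $dX_t=X_t\,dt+\varepsilon\,dW_t$ and $X_{-\delta}=1$. Let $m_0$ be as in Theorem 2. If $\alpha\int e^{-u}m_0(du)=1$, then $x_t=e^{t+\delta}$ and (E) holds. For $\delta>1$, neither $\beta$ nor the drift coefficient $\alpha\beta$ has a consistent estimator.

## 5 Proofs

Lemmas 1–4 lead to the stability estimate for convolution with the path, and Lemma 5 controls $\widehat Y$. The theorems are proved at the end.

For $F=(F_0,\dots,F_{(\ell+1)M-2})$ with $F_k\in\mathbb C^\ell$, put $|F|_\infty=\max_k|F_k|$. Define the square block Hankel matrix $\mathcal H(F):\mathbb C^{\ell M}\to(\mathbb C^\ell)^M$ by

$$
(\mathcal H(F)u)_i=\sum_{j=0}^{\ell M-1}F_{i+j}u_j,\qquad 0\le i<M.
$$

Let $e_1,\dots,e_\ell$ be the standard basis of $\mathbb C^\ell$. Taking $F_{aM-1}=e_a$ for $1\le a\le\ell$, and all other entries zero, gives a permutation matrix. So $\det\mathcal H$ is a nonzero homogeneous polynomial of degree $\ell M$.

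The determinant in the next proof is of the kind used by Mahler [11] in Hermite–Padé approximation. The choice of $F^*$ is the point selection device often called Hofer's lemma.

**Lemma 1.** *Let $0<\rho\le1$. If $\mathcal H(F')$ is invertible for every complex $F'$ with $|F'-F|_\infty\le\rho$, then*
$$\|\mathcal H(F)^{-1}\|\le C_\ell\,M^{2\ell}(1+|F|_\infty)^{\ell-1}\rho^{-\ell}.$$

**Proof.** Let $F^*$ maximize $(\rho-|F'-F|_\infty)^\ell\|\mathcal H(F')^{-1}\|$ over the ball. Put
$$\rho_*=\rho-|F^*-F|_\infty>0,\qquad\mathcal H_*=\mathcal H(F^*),\qquad\Lambda=\|\mathcal H_*^{-1}\|.$$
Then $\rho^\ell\|\mathcal H(F)^{-1}\|\le\rho_*^\ell\Lambda$. Also $\|\mathcal H(F')^{-1}\|\le2^\ell\Lambda$ whenever $|F'-F^*|_\infty\le\rho_*/2$.

Choose a unit vector $u$ with $|\mathcal H_*u|=1/\Lambda$, and identify vectors with polynomials: $u(z)=\sum_ju_jz^j$. By Parseval's identity, there is $\zeta$ with $|\zeta|=1$ and $|u(\zeta)|\ge1$. For $1\le a\le\ell$, put
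$$E^a=(\zeta^ie_a)_{0\le i<M},\qquad v^a=\mathcal H_*^{-1}E^a,\qquad F^a=(\zeta^ke_a)_k .$$
Then $\mathcal H(F^a)u=u(\zeta)E^a$. The holomorphic function $t\mapsto\mathcal H(F^*+tF^a)^{-1}\mathcal H_*u$ is bounded by $2^\ell$ on $|t|\le\rho_*/2$, and its derivative at $0$ is $-u(\zeta)v^a$. Cauchy's estimate gives

$$|v^a|\le2^{\ell+1}/\rho_*.\tag{5.1}$$

Let $F^*(z)=\sum_kF_k^*z^{-k-1}$. For any vector $v$ and $0\le i<M$, the coefficient of $z^{-i-1}$ in $v(z)F^*(z)$ is $(\mathcal H_*v)_i$. Put $U_0=u(z)$ and $U_a=(z-\zeta)v^a(z)$. Since $(z-\zeta)\sum_{i<M}\zeta^iz^{-i-1}=1-\zeta^Mz^{-M}$, we can write
$$U_0F^*=P_0+R+S_0,\qquad U_aF^*=P_a+S_a\quad(1\le a\le\ell),$$
where:

* the $P_a$ are $\mathbb C^\ell$-valued polynomials, with $P_a(\zeta)=e_a$ for $a\ge1$;
* $R=\sum_{i<M}(\mathcal H_*u)_iz^{-i-1}$;
* $S_0$ has exponents at most $-M-1$, and $S_a$ has exponents at most $-M$ for $a\ge1$.

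Let $\Delta(z)$ be the determinant with rows $(U_a,P_a)$, $0\le a\le\ell$. It is a polynomial, and $\Delta(\zeta)=u(\zeta)$. Subtracting multiples of the first column gives
$$(-1)^\ell\Delta=\det(U_a,S_a)_{0\le a\le\ell}+\Delta_1,$$
where $\Delta_1$ is the determinant with rows $(0,R)$ and $(U_a,S_a)$, $a\ge1$.

We have $\deg U_0\le\ell M-1$ and $\deg U_a\le\ell M$. Hence every term of $\det(U_a,S_a)$ has only negative exponents. It follows that $(-1)^\ell\Delta$ is the polynomial part of $\Delta_1$, which has degree at most $M-1$.

On $|z|=1$ we have $|R|\le M^{1/2}/\Lambda$. For $a\ge1$, (5.1) gives $|U_a|\le CM^{1/2}/\rho_*$ and $|S_a|\le CM^{3/2}(1+|F|_\infty)/\rho_*$ there. Consequently
$$1\le|\Delta(\zeta)|\le M\max_{|z|=1}|\Delta_1|\le CM^{2\ell}(1+|F|_\infty)^{\ell-1}\big/(\rho_*^\ell\Lambda).$$
This proves the lemma. ∎

The next lemma replaces Cameron–Martin shifts, which are unavailable for multiplicative noise. It uses the generalized coupling of Hairer, Mattingly and Scheutzow [6] and Kulik and Scheutzow [9].

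**Lemma 2.** *Assume (A1) and (A2). There is a constant $\lambda_0$ with the following property. For every $\lambda\ge\lambda_0$ and deterministic $v\in C^1([-\delta,1];\mathbb R^d)$, there is a process $Z^v$ on the same probability space such that*
$$
E\|Z^v-Z-v\|_\infty\le C\big(|v(-\delta)|+\lambda^{-1/4}\|v\|_{C^1}\big),\qquad d_{\rm TV}\big(\mathrm{Law}(Z^v),\mathrm{Law}(Z)\big)\le C\lambda\|v\|_{C^1}.
$$

**Proof.** The process $Z$ solves $dZ_t=\mathsf b_t(Z)\,dt+\mathsf s_t(Z)\,dW_t$ with $Z_{-\delta}=0$. The coefficients are nonanticipating and Lipschitz for the supremum norm, uniformly in $\varepsilon,\alpha,m$, and $\mathsf s\mathsf s^\top\ge cI$. Define $Z^v$ by $Z^v_{-\delta}=0$ and
$$dZ_t^v=\mathsf b_t(Z^v)\,dt+\mathsf s_t(Z^v)\,dW_t-\lambda e_t\,dt,\qquad e=Z^v-Z-v.$$
With $G_s=\mathsf s_s(Z^v)-\mathsf s_s(Z)$, variation of constants gives
$$e_t=-\mathrm e^{-\lambda(t+\delta)}v(-\delta)+\int_{-\delta}^t\mathrm e^{-\lambda(t-s)}\big\{(\mathsf b_s(Z^v)-\mathsf b_s(Z)-v'_s)\,ds+G_s\,dW_s\big\}.$$

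On an interval $[a,a+1/\lambda]$, the stochastic integral is bounded in modulus by that of the martingale $\int_{-\delta}^t\mathrm e^{-\lambda(a-s)}G_s\,dW_s$. By the Burkholder–Davis–Gundy inequality, its supremum there has fourth moment at most $C\lambda^{-2}E\|G\|_\infty^4$. Sum over $O(\lambda)$ such intervals. The finite quantity $\epsilon_4=(E\|e\|_\infty^4)^{1/4}$ then satisfies
$$\epsilon_4\le|v(-\delta)|+C\lambda^{-1/4}(\epsilon_4+\|v\|_{C^1}).$$
For large $\lambda$ this proves the first bound, and also $\epsilon_4\le C\|v\|_{C^1}$.

The process $Z^v$ solves the equation of $Z$ with $W$ replaced by $W+\int\theta_s\,ds$, where $\theta=-\lambda[\mathsf s^\top(\mathsf s\mathsf s^\top)^{-1}](Z^v)\,e$. Switch $\theta$ off when $\int|\theta|^2$ reaches a level $L$. Girsanov's theorem, uniqueness in law and Pinsker's inequality bound the total variation distance by
$$\Big(E\int|\theta|^2\Big)^{1/2}+P\Big(\int|\theta|^2\ge L\Big).$$
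Let $L\to\infty$ and use $|\theta|\le C\lambda|e|$. ∎

Lemmas 3 and 4 assume (A1), (A2) and $\delta\ne\ell$, and need some further notation.

**(N6)** Let $w=f+\bar Z$, where $f\in C([-\delta,1];\mathbb R^\ell)$ is deterministic. Put $B=1+\|w\|_\infty$ and $w^-(s)=w(1-s)$. Constants do not depend on $f$.

**(N7)** Fix $\gamma$ with $\min(1,\delta/\ell)<\gamma<(1+\delta)/(1+\ell)$. Let $I$ be the closed interval of length $\gamma$ centred at $1/2$, and $J$ the closed interval of length $\ell\gamma$ centred at $\delta/2$. Then $I+J\subset(0,1+\delta)$. Moreover:

* if $\delta<\ell$, then $I\subset(0,1)$ and $[0,\delta]$ lies in the interior of $J$;
* if $\delta>\ell$, then $[0,1]$ lies in the interior of $I$ and $J\subset(u_0,\delta)$, where $u_0=(\delta-\ell\gamma)/4>0$.

**(N8)** Let $\varphi$ be a Meyer scaling function [3]. It is a real, even Schwartz function with orthonormal integer translates. Its transform $\varphi^\wedge$ is bounded by $1$, equals $1$ on $[-2\pi/3,2\pi/3]$ and vanishes outside $(-4\pi/3,4\pi/3)$. For a large integer $N$, put
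$$w_k=N\int w^-(s)\varphi(Ns-k)\,ds,\qquad\text{so that }|w_k|\le CB.$$

**(N9)** Let $M=\lfloor\gamma N\rfloor$, $i_0=\lceil N\min I\rceil$ and $j_0=\lceil N\min J\rceil$. Put
$$\mathcal I_N=i_0+\{0,\dots,M-1\}\subset NI,\qquad\mathcal J_N=j_0+\{0,\dots,\ell M-1\}\subset NJ.$$
With $F_k=w_{i_0+j_0+k}$, we have $\mathcal H(F)=(w_{i+j})_{i\in\mathcal I_N,\,j\in\mathcal J_N}$.

We also use a result of Kelley and Meka [8, Lemma 1.6 of the arXiv version]. Let $g$ be a real polynomial of degree $D$ in any number of variables, and let $\xi$ be a standard Gaussian vector. With probability at least $1-\eta$,

$$|\nabla^kg(\xi)|\le C(D^3/\eta)\,|\nabla^{k-1}g(\xi)|\qquad\text{for }1\le k\le D.\tag{5.2}$$

The norms are Frobenius norms and $C$ is absolute. If $g\not\equiv0$, then (5.2) forces $g(\xi)\ne0$. By Taylor's formula, $g$ then has no complex zero within Euclidean distance $c\eta/D^3$ of $\xi$.

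**Lemma 3.** *For all large $N$, with probability at least $1-C/N$, the matrix $\mathcal H(F)$ is invertible and*
$$\|\mathcal H(F)^{-1}\|\le CN^{40\ell}B^{\ell-1}.\tag{5.3}$$

**Proof.** Let $\rho(\cdot)$ denote the $|\cdot|_\infty$-distance to the complex zero set of $\det\mathcal H$. Put $\tau=N^{-33}$. Let $\xi=(\xi_k)$ be a real standard Gaussian vector of the same size as $F$, independent of $W$. Conditionally on $F$, apply (5.2) to $\xi\mapsto\det\mathcal H(F+\tau\xi)$ with $\eta=1/N$. The vector $F$ has $O(N)$ entries, so for large $N$,
$$P\big(\rho(F+\tau\xi)\le2\tau N^{-5}\big)\le1/N.$$

Conditionally on $\xi$, apply Lemma 2 with $\lambda=N^{30}$ to the function $v$ whose first $\ell$ coordinates are
$$\tau\sum_k\xi_k\,\varphi\big(N(1-t)-i_0-j_0-k\big)$$
and whose other coordinates vanish. We have $\|v\|_{C^1}\le C\tau N|\xi|$ and $E|\xi|\le CN^{1/2}$.

The set $I+J$ is a compact subset of $(0,1+\delta)$, so $|v(-\delta)|\le C_K\tau N^{-K}|\xi|$ for every $K$. For the same reason, and by orthonormality, adding $v$ to $Z$ changes $F$ by $\tau\xi+O(\tau N^{-K}|\xi|)$.

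Let $F^v$ be built from $f+\bar Z^v$ in the same way as $F$ is built from $f+\bar Z$. Lemma 2 gives
$$E|F^v-F-\tau\xi|_\infty\le C\tau N^{-6},\qquad d_{\rm TV}\big(\mathrm{Law}(F^v),\mathrm{Law}(F)\big)\le CN^{-3/2}.$$
By the first bound and Markov's inequality, $\rho(F^v)>\tau N^{-5}=N^{-38}$ with probability at least $1-C/N$. By the second, the same is true of $\rho(F)$. Lemma 1 now gives (5.3). ∎

**Lemma 4.** *Let $r\ge1$ be an integer, $\kappa>\ell$ and $\eta>0$. There are constants $s$ and $C$ such that the following holds on an event of probability at least $1-\eta$.*

*(i) If $\delta<\ell$, every scalar distribution $\nu$ supported in $[0,\delta]$, with $\nu^\wedge(\omega)=O(|\omega|^r)$ at infinity, satisfies*
$$|\nu^\wedge(0)|\le CB^{\kappa-1}\|\nu*w\|_{-r,(0,1)}.$$

*(ii) If $\delta>\ell$, then for every $\psi\in C^\infty([0,1];\mathbb R^\ell)$ there is a scalar $\nu\in H_0^r(u_0,\delta)$ with*
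$$\nu*w=\psi\ \text{ on }[0,1],\qquad\|\nu\|_{H^r}\le CB^{\kappa-1}\|\psi\|_{C^s}.$$

**Proof.** By Lemma 3, there is $N_1$ such that, with probability at least $1-\eta$, (5.3) holds for all powers of two $N\ge N_1$. We work on this event, and the rest of the argument is deterministic.

*Step 1: a common setting.* Write $(\nu\star w^-)(t)=\langle\nu,w^-(t+\cdot)\rangle$, in the sense of distributions. We treat the two cases together, with the following choices.

| | support $S$ of $\nu$ | values of $\nu$ | $T$ | inputs | outputs | $\mathcal K$ |
|---|---|---|---|---|---|---|
| $\delta<\ell$ | $[0,\delta]$ | $\mathbb R$ | $(0,1)$ | $\mathcal J_N$ | $\mathcal I_N$ | $\mathcal H(F)$ |
| $\delta>\ell$ | $[0,1]$ | $\mathbb R^\ell$ | $(u_0,\delta)$ | $\mathcal I_N$ | $\mathcal J_N$ | $\mathcal H(F)^\top$ |

In the second case, products of vectors are scalar products. In both cases $\mathcal K=(w_{i+j})$, with $i$ an output and $j$ an input.

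After enlarging $N_1$, (N7) gives two facts. If $j\in\mathbb Z$ is not an input, then $j/N$ is at distance at least $c$ from $S$. If $i$ is an output, then $i/N$ lies in a fixed compact set $T_0\subset T$.

Let $\nu$ be supported in $S$ with $\nu^\wedge(\omega)=O(|\omega|^r)$. Put $D=\|\nu\star w^-\|_{-r,T}$ and $s_0=40\ell+r+2$. We claim that

$$|\nu^\wedge(\omega)|\le CB^{\kappa-1}(1+|\omega|)^{s_0}D\qquad\text{for all }\omega\in\mathbb R.\tag{5.4}$$

Let $N_0\ge N_1$ be a power of two, to be chosen later, and put
$$A=\sup_\omega(1+|\omega|/N_0)^{-s_0}|\nu^\wedge(\omega)|<\infty .$$
Fix a small neighbourhood $S'$ of $S$. Cutting off and applying Parseval's identity gives

$$|\langle\nu,\phi\rangle|\le CA\|\phi\|_{C^{s_0+2}(S')}\tag{5.5}$$

for smooth $\phi$, with $C$ independent of $N_0$.

*Step 2: one scale.* Let $N\ge N_0$ be a power of two. Put $\chi(u)=(N/2)\varphi(Nu/2)$ and $g=\nu*\chi$. The Schwartz function $g$ has spectrum in $[-2\pi N/3,2\pi N/3]$, and $g^\wedge=\nu^\wedge$ on $[-N,N]$. Poisson summation gives $g(u)=\sum_jg(j/N)\varphi(Nu-j)$. Hence

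$$\sup_{|\omega|\le N}|\nu^\wedge(\omega)|\le\frac1N\sum_{j\in\mathbb Z}|g(j/N)|\tag{5.6}$$

and

$$\frac1N\sum_{j\in\mathbb Z}w_{i+j}\,g(j/N)=(g\star w^-)(i/N)=\big\langle\nu\star w^-,\chi(\cdot-i/N)\big\rangle.\tag{5.7}$$

By (5.5) and the rapid decay of $\varphi$ and its derivatives,

$$\sum_{j\text{ not an input}}|g(j/N)|\le C_KAN^{-K}\qquad\text{for every }K.\tag{5.8}$$

Fix $\vartheta\in C_c^\infty(T)$ equal to $1$ near $T_0$. For an output $i$, write $\chi(\cdot-i/N)=\phi_1+\phi_2$ with $\phi_1=\vartheta\chi(\cdot-i/N)$. The contribution of $\phi_1$ to (5.7) is at most $D\|\phi_1\|_{H^r}\le CN^{r+1/2}D$.

Each derivative of $\phi_2$ has $L^1$ norm $O(N^{-K})$. By (5.5), its contribution $\langle\nu,\phi_2\star w^-\rangle$ is at most $C_KABN^{-K}$.

Let $\mathbf g=(g(j/N))_{j\text{ an input}}$. From (5.7) and (5.8),
$$|\mathcal K\mathbf g|\le CN^{r+2}D+C_KABN^{-K}.$$
Combine this with (5.3), (5.6) and (5.8). For every $K$ we obtain

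$$\sup_{|\omega|\le N}|\nu^\wedge(\omega)|\le CB^{\ell-1}N^{s_0}D+C_KB^\ell N^{-K}A.\tag{5.9}$$

*Step 3: all scales.* Given $\omega$, use (5.9) with the least power of two $N\ge\max(N_0,|\omega|)$. Since $N\le2N_0(1+|\omega|/N_0)$,
$$A\le CB^{\ell-1}N_0^{s_0}D+C_KB^\ell N_0^{-K}A.$$
Choose $K$ with $s_0\ell/K\le\kappa-\ell$. Then let $N_0\ge N_1$ be the least power of two with $C_KB^\ell N_0^{-K}\le1/2$. We have $N_0\le CB^{\ell/K}$, so $A\le CB^{\kappa-1}D$. This proves (5.4).

*Step 4: conclusion.* Part (i) is (5.4) at $\omega=0$, because $(\nu\star w^-)(t)=(\nu*w)(1-t)$.

For (ii), put $s=s_0+2$. Extend $\psi(1-\cdot)$ to a $C^s$ function with fixed compact support and comparable norm. By (5.4) and Parseval's identity, every finite $\mathbb R^\ell$-valued measure $\pi$ on $[0,1]$ satisfies
$$\Big|\int\psi(1-t)\cdot\pi(dt)\Big|\le CB^{\kappa-1}\|\psi\|_{C^s}\|\pi\star w^-\|_{-r,T}.$$
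The Hahn–Banach theorem and reflexivity of $H_0^r(T)$ give $\nu\in H_0^r(T)$ with the stated norm bound and
$$\int_T\nu(u)(\pi\star w^-)(u)\,du=\int\psi(1-t)\cdot\pi(dt)\qquad\text{for all }\pi .$$
Taking point masses for $\pi$ yields $\nu*w=\psi$ on $[0,1]$. ∎

The block estimator $\widehat Y$ follows Jacod and Rosenbaum [7]. We need only a rate, so no bias correction is required.

**Lemma 5.** *Assume (A1), (A3) and $n\varepsilon\ge1$. Then*
$$E\Big[1_{\Omega_O}\sup_{0\le t\le1}\Big|\int_0^t(\widehat Y_s-Y_s)\,ds\Big|\Big]\le Cn^{-1/2}.$$

**Proof.** Put $\Sigma_t=[\sigma\sigma^\top](X_t,Y_t)$. On $\Omega_O$ we have $Y_t=\Gamma(X_t,\Sigma_t)$. It therefore suffices to prove the bound without the indicator and with $\Gamma(X_s,\Sigma_s)$ in place of $Y_s$. Note that $h$, $1/p$ and $n^{-1/2}$ are all of the same order.

Write $\varepsilon^{-1}(\Delta_{2k}X-\Delta_{2k-1}X)=M_k+A_k$, where $M_k$ is the integral of $\pm\sigma\,dW$ over the two sampling intervals. Then $\|M_k\|_{L^4}\le Cn^{-1/2}$. By (2.1) and $n\varepsilon\ge1$,
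$$\|A_k\|_{L^4}\le C(n\varepsilon)^{-1}(n^{-1}+\varepsilon n^{-1/2})\le C/n .$$

The variables $M_k^{\otimes2}-\int_{(2k-2)/n}^{2k/n}\Sigma_t\,dt$ are martingale differences with $L^2$ norm $O(1/n)$. Together with the equation for $X$, this gives
$$(X_{jh},\widehat\Sigma_j)=\frac1h\int_{jh}^{(j+1)h}(X_t,\Sigma_t)\,dt+\zeta_j+O_{L^2}(h).$$
Here $\zeta_j$ is $\mathcal F_{(j+1)h}$-measurable, $E[\zeta_j\mid\mathcal F_{jh}]=0$ and $\|\zeta_j\|_{L^2}\le Ch^{1/2}$.

Within a block, the increments of $(X,\Sigma)$ have $L^2$ norm $O(h^{1/2})$. Expanding $\Gamma$ about $(X_{jh},\Sigma_{jh})$ therefore gives
$$\int_{jh}^{(j+1)h}\big(\widehat Y_t-\Gamma(X_t,\Sigma_t)\big)\,dt=h\,\nabla\Gamma(X_{jh},\Sigma_{jh})\,\zeta_j+O_{L^1}(h^2).$$

There are at most $1/h$ blocks. By Doob's inequality, the maximum of the partial sums of the first terms is $O_{L^2}(h)$. The remainders add up to $O_{L^1}(h)$. An incomplete block contributes $O(h)$ because $\Gamma$ is bounded. ∎

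**Proof of Theorem 1.** If $n\varepsilon<1$, then $\varepsilon^{-\kappa}n^{-1/2}\ge1$ and it suffices to take $R\ge\beta_+$. So let $n\varepsilon\ge1$, and put $\nu=\widehat m_{n,\varepsilon}-m$.

For a function $g$ on $[0,1]$, let $[g]$ be the $L^2$ norm of $t\mapsto\int_0^tg$. Then $\|g\|_{-1,(0,1)}\le[g]\le\|g\|_{L^2}$. Minimality of $\widehat m_{n,\varepsilon}$ gives $[\nu*\check X]\le2[\widehat Y-m*\check X]$. Hence
$$\|\nu*\bar X\|_{-1,(0,1)}\le2[\widehat Y-Y]+4\beta_+\|\check X-\bar X\|_{L^2(-\delta,1)}.$$
By Lemma 5 and (2.1),

$$E\big[1_{\Omega_O}\|\nu*\bar X\|_{-1,(0,1)}\big]\le Cn^{-1/2}.\tag{5.10}$$

Lemmas 3 and 4 use $\ell$ only as the number of coordinates of $w$. They therefore apply with $\ell$ replaced by $\ell'=\lfloor\delta\rfloor+1$, which satisfies $\delta<\ell'\le\ell$. Let $w$ consist of the first $\ell'$ coordinates of $X/\varepsilon=x/\varepsilon+Z$. Outside an event of probability $\eta/2$, we have $B\le C/\varepsilon$, and Lemma 4(i) gives
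$$|\widehat\beta_{n,\varepsilon}-\beta|=|\nu^\wedge(0)|\le C\varepsilon^{-\kappa}\|\nu*\bar X\|_{-1,(0,1)}.$$
The lemma holds for all $\nu$ simultaneously, so it applies to this random $\nu$. The first assertion follows from (5.10) and Markov's inequality.

Under (E), we have $(Q(\partial)\nu)*\bar Z=\varepsilon^{-1}Q(\partial)(\nu*\bar X)$ on $(0,1)$. Also $(Q(\partial)\nu)^\wedge(0)=\nu^\wedge(0)$. Apply Lemma 4(i) to $Q(\partial)\nu$, with $w=\bar Z$ and $r=\deg Q+1$. Now $B$ is bounded in probability uniformly in $\varepsilon$. Outside an event of probability $\eta/2$,
$$|\widehat\beta_{n,\varepsilon}-\beta|\le C\varepsilon^{-1}\|\nu*\bar X\|_{-1,(0,1)},$$
and (5.10) finishes the proof. ∎

The next proof uses a standard fact about Gaussian conditioning [1, Section 3.10]. Let $G$ be a Gaussian element of a separable Hilbert space, with Cameron–Martin space $\mathbb H$. Let $L$ be a bounded linear map into a separable Banach space. Given $LG$, the law of $G$ is Gaussian with Cameron–Martin space $\mathbb H\cap\ker L$, carrying the norm of $\mathbb H$. Applying this to successively chosen maps is an idea from average-case complexity [20].

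**Proof of Theorem 2.** For the first assertion, use the polynomial $Q=1$ in what follows. For the second, use the polynomial in (E) and put $\kappa=0$. Let $\eta'=\eta/8$.

*Step 1: the prior.* Put $r=\deg Q+k+2$ and $\mathbb H=H_0^r(u_0,\delta)$. The embedding of $\mathbb H$ into $H_0^{r-1}(u_0,\delta)$ is Hilbert–Schmidt. So the latter space carries a centred Gaussian element $G$ with Cameron–Martin space $\mathbb H$. Take $G$ to be $\mathcal F_{-\delta}$-measurable and independent of $W$, extend it by zero, and set
$$m=m_0+\tau\,(Q(\partial)G)(u)\,du,\qquad\text{so that}\qquad\beta=m_0([0,\delta])+\tau\int G .$$

Let $\mathcal E$ be the event that $m\in\mathcal M$ and $\|\tau Q(\partial)G\|_{C^k}\le\eta$. Fix $\tau>0$ so small that $P(\mathcal E)\ge1-\eta'$, and let $\Pi$ be the law of $m$ given $\mathcal E$. Equation (1.1), with $m*\bar X$ as its delay term, is also well posed for signed $m$. We may therefore work first with the unconditioned Gaussian law.

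*Step 2: the posterior.* Put $V=(Q(\partial)G)*\bar X$, so that $Y=m_0*\bar X+\tau V$. Let $s_j=\min(ju_0,1)$. Let $\mathcal G_j$ be the completed $\sigma$-field generated by the entire path of $W$ and by $V$ on $[0,s_j)$.

With $V$ regarded as an adapted input, (1.1) is a Lipschitz equation in which $G$ does not otherwise appear. Picard iteration shows that $X$ on $[-\delta,s_j]$ is $\mathcal G_j$-measurable.

Functions in $H_0^{r-1}(u_0,\delta)$ vanish on $[0,u_0]$. Hence the bounded linear map
$$L_j:g\mapsto\big((Q(\partial)g)*\bar X\big)\big|_{[0,s_{j+1}]}$$
is $\mathcal G_j$-measurable, and $\mathcal G_{j+1}$ is generated by $\mathcal G_j$ and $L_jG$. The kernels of these maps decrease with $j$. By induction, the law of $G$ given $\mathcal G_{j+1}$ is Gaussian with Cameron–Martin space $\mathbb H\cap\ker L_j$.

After finitely many steps we reach a $\sigma$-field $\mathcal G$ with respect to which the whole path $X$ is measurable. Given $\mathcal G$, the variable $\beta$ is normal with standard deviation

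$$\varsigma=\tau\sup\Big\{\int g:\ g\in\mathbb H,\ \|g\|_{H^r}\le1,\ (Q(\partial)g)*\bar X=0\text{ on }[0,1]\Big\}.\tag{5.11}$$

*Step 3: a direction that changes $\beta$ but not the delay term.* Fix a value of $m$ on $\mathcal E$. For the first assertion take $w=\bar X/\varepsilon$, and for the second take $w=\bar Z$.

In the second case, let $x$ be the noise-free path for $m_0$. Then $(Q(\partial)G)*\bar x=0$ on $[0,1]$, so $x$ is also the noise-free path for $m$. Thus in both cases, for $g\in\mathbb H$,

$$(Q(\partial)g)*\bar X=\varepsilon\,Q(\partial)(g*w)\qquad\text{on }[0,1].\tag{5.12}$$

Fix $g_0\in C_c^\infty(u_0,\delta)$ with $\int g_0=1$, and put $\psi(t)=\int_0^t(g_0*w)$. Then $\|\psi\|_{C^s}\le CB$. Lemma 4(ii), with $r+1$ in place of $r$, provides $g_1\in H_0^{r+1}(u_0,\delta)$ with $g_1*w=\psi$ on $[0,1]$. The function $g=g_0-g_1'$ belongs to $\mathbb H$ and satisfies
$$\int g=1,\qquad g*w=0\ \text{ on }[0,1].$$

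In the first case, the lemma gives $\|g\|_{H^r}\le CB^\kappa$, and $B\le C/\varepsilon$ with probability at least $1-\eta'$. In the second case we use the exponent $\ell+1$ in the lemma, and $B\le C$ with probability at least $1-\eta'$.

In both cases, $\|g\|_{H^r}\le C\varepsilon^{-\kappa}$ with $P_{\alpha,m}$-probability at least $1-2\eta'$. By (5.11) and (5.12), $\varsigma\ge\tau\varepsilon^\kappa/C$ with overall probability at least $1-3\eta'$.

*Step 4: conclusion.* The estimator $\tilde\beta$ is $\mathcal G$-measurable, and the conditional density of $\beta$ is at most $(\sqrt{2\pi}\,\varsigma)^{-1}$. Therefore
$$P(|\tilde\beta-\beta|\le c\varepsilon^\kappa)\le3\eta'+Cc/\tau\le4\eta'$$
for small $c$. Dividing by $P(\mathcal E)\ge1/2$ proves the theorem. ∎

**Proof of Theorem 3.** Let $m_0$ have constant density and mass in $(\beta_-,\beta_+)$. Fix $\phi\in C_c^\infty(0,\delta)$ with $\int\phi=1$, and put
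$$m_1=m_0+a(\phi-\phi')(u)\,du,\qquad a=c_1\min\{1,(\sqrt n\varepsilon)^{-1}\}.$$
For small $c_1>0$, we have $m_1\in\mathcal M$, and the two masses differ by $a$. Since $(\phi-\phi')*\bar x=0$ on $[0,1]$, the two delay terms differ by at most $\Lambda=Ca\varepsilon\|\bar Z\|_\infty$.

Add to the data the whole path of $\bar X$ and the initial segment of $X'$. Their law is the same under $m_0$ and $m_1$. Given them, the $n\ell$ increments $\Delta_kX'^{\,i}$ are independent and normal.

For each increment, the two means differ by at most $\Lambda/n$, and both variances are at least $\varepsilon^2/n$. The logarithms of the variances differ by at most $\Lambda$, because $y\mapsto\log(1+y^2)$ is $1$-Lipschitz.

One minus the Hellinger affinity of $N(a_0,v_0)$ and $N(a_1,v_1)$ is at most
$$\frac{(a_0-a_1)^2}{4(v_0+v_1)}+\frac1{16}\log^2\frac{v_1}{v_0}.$$
Sum over the increments and take expectations. One minus the affinity of the two laws of the enlarged data is then at most
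$$C(\varepsilon^{-2}+n)E\Lambda^2\le Ca^2(1+n\varepsilon^2)\le Cc_1^2 .$$

For small $c_1$, their total variation distance is at most $1/3$. The two probabilities of the event $\{|\tilde\beta-\beta|\ge a/2\}$ then sum to at least $2/3$, which proves (4.2).

Condition (E) holds throughout the model, and $P_{\alpha,m}(\Omega_O^c)\le C\varepsilon^2$. The remaining assertions follow from (4.2), Theorem 1 with $\kappa=1$ and Theorem 2 with $\kappa=0$. ∎
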